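# The Neural Network No-Coincidence Conjecture Holds with $n\log n$ Input Bits and Can Fail with Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the computational no-coincidence conjecture for random tanh networks with hidden width $2n$, $n$ outputs and depth $\Theta(\log n)$, once the Boolean input is lengthened from $2n$ to $O(n\log n)$ bits. Every such network that never produces an all-negative output has a short explanation, checkable in deterministic polynomial time, while a random network has one with exponentially small probability. This holds at every weight variance, including the critical tuning of Dunbar and Aaronson. In that generality the logarithm is necessary. With $2n$ input bits the conjecture is false at the standard variance $1/\text{width}$, and it is false for the critically tuned activation $\tanh(\beta z)$ when $\beta$ is a small constant. The critically tuned case with $2n$ bits and $\beta=1$ remains open.

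## 1 Introduction

Much of interpretability research rests on the hope that a surprising fact about a model can be traced to something recognizable in its weights. The Alignment Research Center's computational no-coincidence conjecture (Neyman, 2025) turns this hope into a statement about reversible circuits. It says that every circuit with a certain very unlikely property has a short, efficiently checkable explanation, of a kind that most circuits lack.

Dunbar and Aaronson (2025) formulated the corresponding conjecture for neural networks. Take a tanh network $C$ with Gaussian weights, hidden width $2n$, $n$ outputs and depth $\Theta(\log n)$. Let $P(C)$ say that no $x\in\{-1,1\}^{2n}$ makes every output negative. Their conjecture asks for a polynomial-time verifier that accepts some explanation for every network satisfying $P$, and accepts none for 99% of random networks. Their motivation is that outputs on different inputs become nearly independent when the activation has zero Gaussian mean.

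We know of no published proof or refutation of either conjecture. One obstacle is that $P$ concerns an exponentially small part of the truth table, far below the resolution of sampling or of existing white-box estimators (Wu et al., 2026). Another is that the verifier must handle every network with the property, however its weights were chosen.

In this work we determine, up to a constant factor, how long the input must be for the neural network conjecture to hold at all weight variances. Our main result, Theorem 4.1, proves it at depth $\ell$ whenever the input has at least $Kn(\ell+\log n)$ bits, for a constant $K$. Nothing else in the statement is changed. There are three possible explanations: a layer is too large, the product of the later layers is nearly singular, or the first layer has a resonant frequency. At the critical tuning of Dunbar and Aaronson, Theorem 4.2 also explains the weaker property that no input pushes all outputs below a fixed negative constant.

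Theorem 5.1 is the converse. For weight variances up to a constant somewhat above the standard one, $P(C)$ holds for almost every network with fewer than $c_0n\ell$ input bits, so no verifier can exist. This includes critically tuned networks with zero-mean activations. Near independence on fixed datasets therefore does not make $P$ rare.

The conjecture as printed does not fix the variance, but its most natural reading is the critical tuning for $\tanh(z)$ itself. For that tuning we prove it with $O(n\log n)$ input bits, and we neither prove nor refute it with $2n$.

## 2 Problem Setup

Write $N=2n$ for the hidden width and $d$ for the input length. On input $x\in\{-1,1\}^d$, a network of depth $\ell\ge2$ computes

$$z_1=\frac{\beta}{\sqrt d}Ax,\qquad h_t=\tanh z_t,\qquad z_{t+1}=W_{t+1}h_t,\qquad C(x)=z_\ell .$$

Here $A$ is $N\times d$ with columns $a_1,\dots,a_d$, the matrices $W_2,\dots,W_{\ell-1}$ are $N\times N$, and $W_\ell$ is $n\times N$. In a random network all entries are independent. Those of $A$ are $\mathcal N(0,1)$ and those of $W_t$ are $\mathcal N(0,g^2/N)$. The parameters $\beta,g>0$ are constants. We write $\Phi$ for the map $z_1\mapsto z_\ell$, and $M=W_\ell\cdots W_2$ for its derivative at the origin.

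The standard initialization is $\beta=g=1$. After all preactivations are multiplied by $\beta$, the critical tuning of Dunbar and Aaronson for the activation $\tanh(\beta z)$ becomes

$$g^2=\frac{\beta^2}{\mathbb E_{z\sim\mathcal N(0,1)}\tanh^2(\beta z)}. \tag{1}$$

This tends to $1$ as $\beta\to0$. Since $u\mapsto\tanh^2\sqrt u$ is concave, at $\beta=1$ we have $g^2\ge1/\tanh^2(1)>1.7$.

Weights are real numbers, of which a verifier reads polynomially many bits. We take $n$ sufficiently large throughout. The letter $c$ denotes a positive constant, independent of $n,\ell,d$, that may change between lines. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_6$ for the $6$-norm and $\|\cdot\|_{\rm op}$ for the operator norm. Inequalities between vectors are coordinatewise.

We use the following standard facts (Davidson & Szarek, 2001). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. In particular, a standard Gaussian $G\in\mathbb R^N$ has $|G|_6\le2N^{1/6}$ except with probability $e^{-cN^{1/3}}$. For $m\le m'$, the singular values of a standard Gaussian $m\times m'$ matrix are within $\sqrt m+s$ of $\sqrt{m'}$, except with probability $2e^{-s^2/2}$.

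We also need the min-max inequality of Gordon (1985). Let $\Gamma\in\mathbb R^{m\times m'}$, $G\in\mathbb R^m$ and $H\in\mathbb R^{m'}$ be independent and standard Gaussian. For a compact $E\subset\mathbb R^{m'}\times\mathbb R^m$, a compact set $U$ of unit vectors in $\mathbb R^m$, and any real $a$,

$$\Pr\Big[\min_{(h,z)\in E}\max_{u\in U}\langle u,\Gamma h-z\rangle\le a\Big]\le2\Pr\Big[\min_{(h,z)\in E}\max_{u\in U}\big(\langle u,|h|G-z\rangle-\langle H,h\rangle\big)\le a\Big]. \tag{2}$$

Appendix B recalls the derivation of this form.

## 3 Resonant Frequencies

Suppose the columns of $A$ lie on a family of evenly spaced parallel hyperplanes, one of which passes through the origin. Then so does every $Ax$, and the first layer misses the gaps between them. This section shows that an approximate version of this structure is the only possible reason for a gap near the origin. Define

$$S(\xi)=\frac1d\sum_{j=1}^d\sin^2\langle a_j,\xi\rangle,\qquad T=e^{d/(200N)}.$$

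A *resonance* of $A$ is a vector $\xi\in\mathbb R^N$ with $1\le|\xi|\le T$ and $S(\xi)\le1/4$.

**Theorem 3.1.** *Let $N$ exceed an absolute constant and let $0<\rho\le1$. Put $L=\ln(N/\rho)$ and $k=40000N$, and suppose $d\ge40kL$. Let $A$ be any $N\times d$ matrix with $\|A\|_{\rm op}\le3\sqrt d$ and no resonance. Then for every $v$ with $|v|\le\sqrt N$,*

$$\Pr_{x\in\{-1,1\}^d}\Big[\big|Ax/\sqrt d-v\big|\le\rho\Big]\ge e^{-4kL}.$$

Conditions of this type are a standard source of upper bounds on small-ball probabilities (Halász, 1977; Rudelson & Vershynin, 2009). The idea that a dual vector witnesses a gap comes from lattice transference (Banaszczyk, 1993). Fourier lower bounds were proved by Hoberg and Rothvoss (2019) and by Franks and Saks (2020), with $d$ at least quadratic in $N$. Second moment arguments treat Gaussian matrices (Turner et al., 2020; Becchetti et al., 2022), but they say nothing about a particular matrix on which the conclusion fails.

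We need both a worst-case statement and nearly linear $d$. To get them, we replace the usual local limit estimate by propagation of smallness: a very smooth function that is tiny on a short segment cannot be large further along the same line.

### 3.1 Fourier Decay

Let $X=Ax/\sqrt d$ with $x$ uniform. Its characteristic function is $F(\zeta)=\prod_j\cos(\langle a_j,\zeta\rangle/\sqrt d)$.

**Lemma 3.1.** *If $T\ge2$ and $A$ has no resonance, then $|F(\zeta)|\le e^{-|\zeta|^2/32}$ for $|\zeta|\le\sqrt d$, and $|F(\zeta)|\le e^{-d/8}$ for $\sqrt d\le|\zeta|\le T\sqrt d$.*

*Proof.* Since $|\cos u|\le e^{-\sin^2(u)/2}$, we have $|F(\zeta)|\le e^{-dS(\zeta/\sqrt d)/2}$. This gives the second bound. For $0<|\xi|\le1$, let $m=\lceil1/|\xi|\rceil$, so that $1\le|m\xi|\le2$. From $|\sin mu|\le m|\sin u|$ we get $S(\xi)\ge S(m\xi)/m^2\ge|\xi|^2/16$, which gives the first. ∎

Random matrices avoid resonances with room to spare.

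**Lemma 3.2.** *Let $A$ be standard Gaussian with $d\ge5000N$. Except with probability $e^{-cd}$, we have $\|A\|_{\rm op}\le2.5\sqrt d$, and $S(\xi)>0.3$ whenever $0.99\le|\xi|\le2T$.*

*Proof.* The norm bound follows from Section 2. The function $S$ has Lipschitz constant at most $\|A\|_{\rm op}/\sqrt d\le3$, so it suffices to show $S>0.33$ on a $0.01$-net of the shell. There is such a net with at most $(401T)^N\le e^{6N+d/200}$ points. At each of them, $\mathbb ES(\xi)=(1-e^{-2|\xi|^2})/2>0.42$. Hoeffding's inequality gives $\Pr[S(\xi)\le0.33]\le e^{-0.0162d}$, and the union bound is at most $e^{-0.01d}$. ∎

### 3.2 Proof of Theorem 3.1

*Proof.* Let $\mu$ be the probability in the theorem, and set $\tau=e^{-2L}=\rho^2/N^2$. Let $p$ be the density of $X+\tau G$, where $G$ is an independent standard Gaussian vector:

$$p(u)=(2\pi)^{-N}\int F(\zeta)\,e^{-\tau^2|\zeta|^2/2}\cos\langle\zeta,u\rangle\,d\zeta .$$

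Let $p_0$ be the same integral restricted to $|\zeta|\le\sqrt d$.

*High frequencies.* Since $\tau T\ge1$, we have $e^{-\tau^2|\zeta|^2/4}\le e^{-d/4}$ for $|\zeta|\ge T\sqrt d$. Together with Lemma 3.1, this gives, at every point,

$$|p-p_0|\le e^{-d/8}(2\pi)^{-N}\int e^{-\tau^2|\zeta|^2/4}d\zeta\le\tau^{-N}e^{-5kL}. \tag{3}$$

*A point of high density.* We have $\mathbb E|X+\tau G|^2\le10N$, so the ball of radius $5\sqrt N$ carries probability at least $0.6$. Its volume is at most $(50\pi e)^{N/2}\le21^N$. By (3), it contains a point $u_0$ with $p_0(u_0)\ge e^{-4N}$.

*Smoothness along a line.* Put $w=u_0-v$ and $f(s)=p_0(v+sw)$. Then $|w|\le6\sqrt N$ and $f(1)\ge e^{-4N}$. Differentiating under the integral and applying Lemma 3.1,

$$|f^{(k)}(s)|\le(2\pi)^{-N}\int|\langle\zeta,w\rangle|^ke^{-|\zeta|^2/32}d\zeta\le(8/\pi)^{N/2}(4|w|)^kk^{k/2}.$$

Using $k!\ge(k/e)^k$ and $k=40000N$, we get $|f^{(k)}(s)|/k!\le e^N(24e/200)^k\le e^{-5N}$.

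*Interpolation.* Interpolate $f$ at the $k$ nodes $s_i=i\tau$, for $0\le i<k$. For large $N$ they lie in $[0,1]$ and satisfy $|s_iw|\le\rho/2$. Each Lagrange basis polynomial has absolute value at most $\tau^{-k}$ at $1$. The Lagrange remainder formula gives

$$e^{-4N}\le f(1)\le k\tau^{-k}\max_i|f(s_i)|+e^{-5N}.$$

Hence some point $u=v+s_iw$, within $\rho/2$ of $v$, has $|p_0(u)|\ge e^{-3kL}$.

Finally, $|X-v|>\rho$ implies $|X-u|>\rho/2$, so $p(u)\le\tau^{-N}(\mu+e^{-\rho^2/(8\tau^2)})$. For large $N$ we have $\rho^2/(8\tau^2)=N^2e^{2L}/8\ge5kL$. Combining this with (3),

$$e^{-3kL}\le e^{2NL}\big(\mu+2e^{-5kL}\big),$$

and therefore $\mu\ge e^{-4kL}$. ∎

## 4 Short Explanations

In the absence of a resonance, Theorem 3.1 reproduces on Boolean inputs any behavior that $\Phi$ shows on a small ball of moderate norm. This leads to our main result.

**Theorem 4.1.** *For all $\beta,g>0$ there are a constant $K$ and a deterministic polynomial-time verifier $V$ such that the following hold whenever $d\ge Kn(\ell+\log n)$.*

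1. *Every network $C$ with property $P$ has an explanation $\pi$ of $O(d)$ bits with $V(C,\pi)=1$. So does every network for which some sign pattern in $\{-1,1\}^n$ is produced by fewer than $2^{d/2}$ inputs.*
2. *For a random network, the probability that $V$ accepts any explanation is at most $\ell e^{-cn}$.*

**Corollary 4.1.** *The conjecture of Dunbar and Aaronson is true, at their critical tuning and at every other constant variance, if the dataset $\{-1,1\}^{2n}$ is replaced by $\{-1,1\}^{d}$ for a suitable $d=O(n\log n)$. For these networks, $P(C)$ has probability $e^{-\Omega(n)}$.*

*Proof.* Take $\ell=\Theta(\log n)$ in Theorem 4.1. ∎

The verifier never finds an input with all-negative output. The input whose existence we prove solves a signed subset-sum problem to inverse-polynomial accuracy, with $O(\log n)$ columns per row. This is far beyond known efficient algorithms, and there is evidence that such problems are hard (Gamarnik et al., 2022; Vafa & Vaikuntanathan, 2025).

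The proof of Theorem 4.1 produces outputs of small magnitude. At the critical tuning this can be avoided. Let $P_\kappa(C)$ say that no Boolean input makes every output at most $-\kappa$. For $\kappa>0$ this is implied by $P(C)$, so it is harder to explain.

**Theorem 4.2.** *Suppose $g^2>(4/3)^{3/2}\approx1.54$, as holds for critically tuned $\tanh(z)$. There are constants $\kappa,K>0$ and a deterministic polynomial-time verifier such that, for $d\ge Kn(\ell+\log n)$, every network with property $P_\kappa$ has an accepted explanation of $O(d)$ bits. A random network has an accepted explanation with probability at most $\ell e^{-cn^{1/3}}$.*

We prove Theorem 4.2 in Appendix A. For Theorem 4.1 we need two facts about the later layers.

### 4.1 Real Inputs

Fix an integer $B\ge\max(2,3g,4/g)$. Let $s_n(M)$ be the smallest of the $n$ singular values of $M$.

**Lemma 4.1.** *Except with probability $\ell e^{-cn}$, a random network has $\|W_t\|_{\rm op}\le2.5g$ for all $t$, and $s_n(M)\ge2B^{-\ell}$.*

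*Proof.* The norm bounds follow from Section 2, as does $s_n(W_\ell)\ge g/4$, because $1-1/\sqrt2>1/4$. For $t<\ell$, write $W_\ell\cdots W_{t+1}=RQ$, where $R$ is $n\times n$ and $Q$ has orthonormal rows. Given the later layers, $QW_t$ has the same law as $W_\ell$. Except with probability $e^{-cn}$, multiplying by $W_t$ therefore leaves $s_n$ at least $g/4$ times its previous value. Hence $s_n(M)\ge(g/4)^{\ell-1}\ge2B^{-\ell}$. ∎

**Lemma 4.2.** *Suppose $\|W_t\|_{\rm op}\le B$ for all $t$, and $s_n(M)\ge B^{-\ell}$. For every $s\in\{-1,1\}^n$ there is a point $z^*$ with $|z^*|\le1$ such that $\Phi$ has sign pattern $s$ throughout the ball of radius $B^{-5\ell}/(36n)$ around $z^*$.*

*Proof.* Start the network at $z_1=z$. Then $|z_t|\le B^{t-1}|z|$ and $|\tanh z_t-z_t|\le|z_t|^2$. By telescoping,

$$|\Phi(z)-Mz|=\Big|\sum_{t=1}^{\ell-1}W_\ell\cdots W_{t+1}(\tanh z_t-z_t)\Big|\le B^{2\ell}|z|^2 .$$

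Let $a=B^{-4\ell}/(12n)$, and let $z^*$ be the shortest solution of $Mz^*=as$. Then $|z^*|\le aB^\ell\sqrt n\le1$. If $|z-z^*|\le aB^{-\ell}/3$, then $|Mz-as|\le a/3$ and $B^{2\ell}|z|^2\le4a^2B^{4\ell}n=a/3$. Thus every coordinate of $\Phi(z)$ is within $2a/3$ of the corresponding coordinate of $as$. ∎

### 4.2 Proof of Theorem 4.1

*Proof.* The verifier runs three tests in order and accepts if any of them succeeds.

1. $\|A\|_{\rm op}>3\sqrt d$, or $\|W_t\|_{\rm op}>B$ for some $t$.
2. $s_n(M)<B^{-\ell}$.
3. $\pi$ is a rational vector with $0.999\le|\pi|\le T+1$ and $S(\pi)\le0.26$.

Each comparison is made numerically, erring toward acceptance by at most 0.5%. This takes polynomial time. Once the first test has failed, the weights are bounded, and $O(d/N+\ell+\log d)$ bits of precision suffice for the other two.

By Lemmas 3.2 and 4.1, a random network fails all three tests for every $\pi$, even with this tolerance, except with probability $\ell e^{-cn}$. This proves part 2.

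For part 1, let $C$ be any network with no accepted explanation of $O(d)$ bits. The first two tests fail, so Lemma 4.2 applies and $S$ is 3-Lipschitz. A resonance could be rounded to within $0.001$ using $O(N\log(NT))=O(d)$ bits, and the result would pass the third test. So $A$ has no resonance.

Fix a sign pattern and take $z^*$ from Lemma 4.2. Apply Theorem 3.1 with

$$v=z^*/\beta,\qquad\rho=\min\big(1,\;B^{-5\ell}/(36n\beta)\big).$$

Here $L=O(\ell+\log n)$, so $d\ge40kL$ when $K$ is large enough. At least $2^de^{-4kL}\ge2^de^{-d/10}\ge2^{d/2}$ inputs send $z_1$ into the ball around $z^*$, and all of them produce the chosen pattern. In particular, $P(C)$ is false. ∎

## 5 Collapsing Outputs

The number of input bits in Theorem 4.1 grows with the depth. We now show that this cannot be avoided.

**Theorem 5.1.** *There are absolute constants $g_0>1$, $c_0>0$ and $\ell_0$ such that, if $g\le g_0$, $\ell_0\le\ell\le n^{1/5}$ and $d\le c_0n\ell$, then a random network satisfies $P(C)$ with probability at least $1-e^{-cn^{1/3}}$.*

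**Corollary 5.1.** *With $2n$ input bits and depth $\Theta(\log n)$, the conjecture is false at the standard initialization. It is also false for the critically tuned activation $\tanh(\beta z)$, for every sufficiently small constant $\beta>0$. In both cases, the input length needed for the conjecture to hold is $\Theta(n\log n)$.*

*Proof.* Both cases have $g\le g_0$, the second by (1). A verifier that explains every network with property $P$ then explains almost every random network. Theorem 4.1 gives the matching upper bound on the input length. ∎

The reason is easiest to see in a linear network. A random subspace needs about $n/2=N/4$ dimensions to meet the negative orthant (Wendel, 1962). A long product of Gaussian matrices shrinks its $(N/4)$th singular direction by $\sqrt{3/4}$ per layer, relative to a typical vector (Newman, 1986). A successful input must therefore contract abnormally in most layers, and each such layer costs $\Omega(n)$ bits. We will prove the same conclusion in the presence of tanh, for all real inputs at once.

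### 5.1 Relaxed Trajectories

In this section we write $(u,v)=\langle u,v\rangle/N$ and $\|u\|=|u|/\sqrt N$. For any sequence $(z_1,\dots,z_\ell)$ of the right dimensions, set $h_t=\tanh z_t$ and $r_t=\|h_t\|\le1$. The sequence is a *trajectory* if $z_{t+1}=W_{t+1}h_t$ for all $t<\ell$.

Let $G_2,\dots,G_\ell$ and $H_1,\dots,H_{\ell-1}$ be independent standard Gaussian vectors, with $G_\ell\in\mathbb R^n$ and the others in $\mathbb R^N$. The sequence is a *relaxed trajectory* if

$$\|z_{t+1}-gr_tG_{t+1}\|\le g\,(H_t,h_t)\qquad\text{for all }t<\ell. \tag{4}$$

The next lemma trades the weight matrices for these vectors. Gaussian comparison has been applied across layers before, for other questions (Bosch et al., 2023; Stojnic, 2024; Berlyand et al., 2026).

**Lemma 5.1.** *Let $\mathcal E$ be a countable union of compact sets of sequences. Then*

$$\Pr[\mathcal E\text{ contains a trajectory}]\le2^\ell\Pr[\mathcal E\text{ contains a relaxed trajectory}].$$

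*Proof.* By monotone convergence we may take $\mathcal E$ compact. Replace the exact constraints by relaxed ones, one layer at a time. At layer $t$, condition on the randomness in all other constraints. The sequences in $\mathcal E$ satisfying those constraints form a compact set. Let $E$ be its image under the map to $(gh_t/\sqrt N,z_{t+1})$, and apply (2) with $U$ the whole sphere and $a=0$. The two events in (2) say that the exact and the relaxed constraint, respectively, can be met. Each replacement thus costs a factor of at most 2. ∎

Put $\delta=N^{-1/4}$. Call the auxiliary vectors *regular* if $\|(G_\ell)_+\|\ge1/2-\delta$ and, for all $t<\ell$ where the quantities are defined,

$$\big|\|H_t\|-1\big|\le\delta,\qquad\big|\|G_t\|-1\big|\le\delta,\qquad|G_t|_6\le2N^{1/6},$$

$$|(H_t,G_t)|\le\delta,\qquad\sup_{0\le s\le2}|(H_t,\tanh(sG_t))|\le\delta .$$

By Gaussian concentration, regularity fails with probability at most $\ell e^{-cN^{1/3}}$. For the supremum, each value is conditionally a centered Gaussian of variance at most $1/N$. It is 4-Lipschitz in $s$ when the norm bounds hold, so a grid of spacing $\delta/8$ suffices.

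### 5.2 Contracting Layers

Let $\eta=10^{-5}$. We say that a layer $t\le\ell-2$ *contracts* if $0<r_t\le\eta$ and $r_{t+1}\le0.95\,gr_t$. For a relaxed trajectory, define $b_t=(H_t,h_t)/\|H_t\|$. By (4), $0\le b_t\le r_t$.

**Lemma 5.2.** *There are absolute constants $t_0$ and $g_0\in(1,1.01]$ such that, for $g\le g_0$ and regular auxiliary vectors, every relaxed trajectory has $r_t\le\eta$ for $t_0\le t<\ell$.*

*Proof.* Concavity of $\tanh^2\sqrt u$ gives $\|\tanh v\|\le\tanh\|v\|$. For scalars we also have $|\tanh(u+w)-\tanh u|\le2\tanh(|w|/2)$. Compare $h_{t+1}$ with $\tanh(gr_tG_{t+1})$, and put $\bar g=g_0(1+\delta)$. Then (4) and regularity give

$$b_{t+1}\le2\delta+2\tanh(\bar gb_t/2),\qquad r_{t+1}\le\tanh\big(\bar g(r_t+b_t)\big).$$

The right sides define an increasing map of $(b,r)$. When $\bar g=1$ and $\delta=0$, its iterates from $(1,1)$ tend to $(0,0)$, so some fixed iterate has second coordinate below $\eta/2$. By continuity, that coordinate stays below $\eta$ when $g_0-1$ and $\delta$ are small enough. Since $b_t,r_t\le1$ at every layer, the comparison can be started at any layer. ∎

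**Lemma 5.3.** *In the setting of Lemma 5.2, let $2t_0+802\le\ell\le n^{1/5}$. Every relaxed trajectory with $z_\ell\le0$, and with $r_t>0$ for all $t<\ell$, has at least $\ell/2$ contracting layers.*

*Proof.* Put $\omega_t=b_t/r_t\in[0,1]$, $\nu_t=r_{t+1}/(gr_t)$ and $\epsilon_t=6\delta+4r_t^2$.

Fix $t_0\le t\le\ell-2$. By regularity, $G_{t+1}$ is within $5\delta$ of a vector $u$ with $\|u\|=1$ that is orthogonal to $H_{t+1}$. Since tanh is 1-Lipschitz and $|\tanh s-s|\le|s|^3/3$, (4) gives

$$\Big\|\frac{h_{t+1}}{gr_t}-u\Big\|\le(1+\delta)\omega_t+\tfrac83g^2r_t^2+5\delta\le\omega_t+\epsilon_t .$$

Orthogonality gives $(h_{t+1},u)\le r_{t+1}\sqrt{1-\omega_{t+1}^2}$. Squaring the last display, we obtain

$$\Big(\nu_t-\sqrt{1-\omega_{t+1}^2}\Big)^2\le\omega_t^2-\omega_{t+1}^2+3\epsilon_t. \tag{5}$$

At the output layer, $z_\ell\le0$ makes the left side of (4) at least $gr_{\ell-1}\|(G_\ell)_+\|$. Hence $\omega_{\ell-1}^2\ge0.24$.

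We show by backward induction that $\omega_s^2\ge0.19$ for all $s\ge t_0$. Suppose this holds at all indices above $s$. For $s\le t\le\ell-2$, (5) implies

$$(\nu_t-0.9)_+^2\le\omega_t^2-\omega_{t+1}^2+3\epsilon_t. \tag{6}$$

Now $\ln\nu\le\nu-1\le-0.05+5(\nu-0.9)_+^2$. Since $\ln g\le0.01$ and $15\epsilon_t\le0.01$,

$$\ln(r_{t+1}/r_t)\le-0.03+5(\omega_t^2-\omega_{t+1}^2).$$

Summing gives $r_t\le e^{5-0.03(t-s)}\eta$. The errors are therefore summable:

$$\sum_{t=s}^{\ell-2}3\epsilon_t\le18\delta\ell+\frac{12e^{10}\eta^2}{1-e^{-0.06}}\le0.05 .$$

Summing (6) now gives $\omega_s^2\ge0.24-0.05$, which completes the induction.

At $s=t_0$, the same sum shows $\sum_t(\nu_t-0.9)_+^2\le1$. So at most 400 of the layers $t_0,\dots,\ell-2$ have $\nu_t>0.95$, and all the others contract. ∎

### 5.3 Proof of Theorem 5.1

*Proof.* Take $\ell_0=2t_0+802$. Let $\mathcal E$ be the set of sequences with $z_\ell\le0$, with $r_t>0$ for all $t<\ell$, and with fewer than $\ell/2$ contracting layers. It is a finite Boolean combination of closed sets, and hence a countable union of compact sets. By Lemmas 5.1 and 5.3, it contains a trajectory with probability at most $2^\ell\ell e^{-cN^{1/3}}$. An input with all-negative output has $r_t>0$ at every layer. Outside this rare event, it must therefore have at least $\ell/2$ contracting layers.

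Now fix an input $x$ and condition on the first $t$ layers. Then $z_{t+1}=gr_tG$ for a fresh standard Gaussian vector $G$, with coordinates $G(i)$. The ratio $|\tanh(su)|/s$ decreases in $s>0$, so $0<r_t\le\eta$ implies

$$\Big(\frac{r_{t+1}}{gr_t}\Big)^2\ge\frac1N\sum_{i=1}^N\frac{\tanh^2(2\eta\,G(i))}{(2\eta)^2}.$$

The summands are independent and bounded, with mean above $0.99$. Thus layer $t$ contracts with conditional probability at most $e^{-c'N}$, for an absolute constant $c'>0$. The probability that some Boolean input has at least $\ell/2$ contracting layers is at most $2^{d+\ell}e^{-c'n\ell}$. Taking $c_0=c'/2$ proves the theorem. ∎

## 6 Conclusion

With $O(n\log n)$ input bits, a tanh network of logarithmic depth cannot omit an output pattern by coincidence. Every omission comes with short, checkable structure that random networks almost never have. With fewer bits, and weight variance near the standard one, omitting the all-negative pattern is the typical behavior, even when the activation has zero mean and the tuning is critical.

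Neither argument reaches critically tuned $\tanh(z)$ with exactly $2n$ input bits. Theorem 3.1 needs the inputs to fill space at the scale on which the network is sensitive, and $2^{2n}$ points are too few for that. Theorem 5.1 needs a smaller variance.

We expect the two regimes studied here to meet at a sharp boundary. For $g>1$, the linearized network expands about $(1-g^{-2})N$ directions, while reaching the orthant takes $N/4$. This suggests the following.

**Conjecture 6.1.** *Theorem 5.1 holds for every $g^2<4/3$, and Theorem 4.2 holds for every $g^2>4/3$, with constants depending on $g$.*

## A Proof of Theorem 4.2

We look for a trajectory that grows geometrically and stays spread over many neurons, so that tanh is almost linear along it. The hypothesis on $g$ lets us fix $\theta\in(1/4,1/2)$, a rational $\lambda>1$ and a number $\Lambda$ with

$$\lambda<g\sqrt{1-\theta},\qquad g<\Lambda<\lambda^3 .$$

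For $y\in\mathbb R^N$, write $y_1=y$ and $y_{t+1}=W_{t+1}y_t$. Define the symmetric convex body

$$\mathcal Y=\big\{y:\ |y_t|_6\le\lambda^{t-\ell}N^{1/6}\text{ for }1\le t<\ell\big\}.$$

By Hölder's inequality, $|y_t|\le\sqrt N$ for $y\in\mathcal Y$ and $t<\ell$.

**Lemma A.1.** *There is a rational constant $\gamma>0$ such that, except with probability $\ell e^{-cn^{1/3}}$, every $q\in\mathbb R^n$ with $q\ge0$ satisfies $\max_{y\in\mathcal Y}\langle q,My\rangle\ge2\gamma\sqrt N|q|$.*

*Proof.* Let $E_1$ be an independent, uniformly random subspace of dimension $m=\lceil\theta N\rceil$, and put $E_{t+1}=W_{t+1}E_t$ for $t\le\ell-2$. Let $G\in\mathbb R^N$ be an independent standard Gaussian vector. Take $y_{\ell-1}$ to be the normalized projection of $G$ onto $E_{\ell-1}$, and let $y_t\in E_t$ be its successive preimages.

Given $E_1,W_2,\dots,W_t$, the direction of $y_t$ is uniform in $E_t$. Indeed, if an orthogonal map $Q$ preserves $E_t$, replacing $W_{t+1}$ by $W_{t+1}Q^\top$ preserves the conditional law and replaces $y_t$ by $Qy_t$. For $t=\ell-1$, rotate $G$ instead. This has two consequences.

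First, $E_t$ is uniformly distributed, so the direction of $y_t$ is uniform on the sphere. Hence $|y_t|_6\le3N^{-1/3}|y_t|$, except with probability $e^{-cN^{1/3}}$.

Second, for $t\le\ell-2$, let $R$ be the $N\times m$ Gaussian matrix of $W_{t+1}$ restricted to $E_t$. Then $|y_t|^2/|y_{t+1}|^2$ has the law of $\langle e,(R^\top R)^{-1}e\rangle$ for an independent uniform unit vector $e$. This is the law of $N/(g^2\chi^2_{N-m+1})$. Hence $|y_t|\le|y_{t+1}|/\lambda$, except with probability $e^{-cN}$.

Together these bounds put $y_1$ in $(3\lambda/\sqrt N)\mathcal Y$. Let $U$ be the set of all unit vectors in $(3\lambda/\sqrt N)\,W_{\ell-1}\cdots W_2\,\mathcal Y$. It is compact and independent of $W_\ell$ and $G$. Put $a=(\sqrt\theta-1/2)/3$. Since $\langle G,y_{\ell-1}\rangle$ concentrates at $\sqrt m$,

$$\max_{u\in U}\langle G,u\rangle>(\tfrac12+2a)\sqrt N,$$

except with probability $\ell e^{-cN^{1/3}}$. For a standard Gaussian $H\in\mathbb R^n$, every unit vector $q\ge0$ has $\langle H,q\rangle\le|H_+|\le(\tfrac12+a)\sqrt N$, except with probability $e^{-cN}$.

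Conditionally on $U$, apply (2) with $\Gamma=\sqrt NW_\ell^\top/g$ and $E=\{(q,0):q\ge0,\ |q|=1\}$. Except with the stated probability, $\max_{u\in U}\langle q,W_\ell u\rangle\ge ga$ for every such $q$. Rescaling proves the lemma for any $\gamma\le ga/(6\lambda)$. ∎

**Lemma A.2.** *There are constants $K_1,\epsilon_0>0$ such that, except with probability $\ell e^{-cn}$, we have $|\Phi(\epsilon y)-\epsilon My|\le K_1\epsilon^3\sqrt N$ for all $y\in\mathcal Y$ and $0\le\epsilon\le\epsilon_0$.*

*Proof.* We may restrict to the event that $\|W_t\|_{\rm op}\le3g$ for all $t$. We first find constants $\alpha,K_2>0$ such that, with the required probability,

$$\|W_tD_{t-1}\cdots W_{s+1}D_s\|_{\rm op}\le K_2\Lambda^{t-s} \tag{7}$$

for all $s\le t$ and all diagonal matrices $D_i$ with entries in $[0,1]$ and $\operatorname{tr}(I-D_i)\le\alpha N$.

Choose an integer $b$ with $(b+3)g^b\le\Lambda^b$, and consider a block of $b$ layers with the $D_i$ fixed. For a bounded set $U$, let $R(U)=\sup_U|u|$ and $w(U)=\mathbb E\sup_U\langle G,u\rangle/\sqrt N$. For a fresh layer $W$, Chevet's inequality (Gordon, 1985) and rotation invariance give, respectively,

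$$\mathbb ER(WU)\le g\big(R(U)+w(U)\big),\qquad\mathbb Ew(WU)\le g\,w(U).$$

Multiplying by $D_i$ does not increase $R$, and by the Sudakov–Fernique inequality it does not increase $w$. Starting from the unit ball, we find that the block has expected norm at most $(b+1)g^b$.

On the convex set where all $\|W_t\|_{\rm op}\le3g$, this norm is an $O(N^{-1/2})$-Lipschitz function of the underlying standard Gaussian entries, uniformly in the $D_i$. Compose it with the projection onto that set and apply Gaussian concentration. The probability that the weights lie in the set and the norm exceeds $(b+2)g^b$ is then at most $e^{-c_bN}$, for some $c_b>0$.

To handle all $D_i$ at once, round each entry of $I-D_i$ down to a multiple of $\zeta=3^{-b}/b$. This changes the norm of the block by at most $g^b$. A rounded matrix has at most $\alpha N/\zeta$ diagonal entries different from 1, so for small $\alpha$ there are at most $e^{c_bN/2}$ rounded tuples. By a union bound, every block has norm at most $\Lambda^b$. Cutting a product into blocks proves (7).

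Now start the network at $z_1=\epsilon y$ and put $e_t=z_t-\epsilon y_t$. Then $e_1=0$ and

$$e_{t+1}=W_{t+1}D_te_t+f_t,\qquad f_t=W_{t+1}\big(\tanh(\epsilon y_t)-\epsilon y_t\big),$$

where $D_t$ holds the secant slopes of tanh between $\epsilon y_t$ and $z_t$. We have

$$|f_t|\le g\epsilon^3|y_t|_6^3\le g\epsilon^3\lambda^{3(t-\ell)}\sqrt N,\qquad\operatorname{tr}(I-D_t)\le|\epsilon y_t|^2+|z_t|^2 .$$

Suppose $|e_s|\le\epsilon\sqrt N$ for all $s<t$. For small $\epsilon$, the corresponding traces are at most $5\epsilon^2N\le\alpha N$. Since $\Lambda<\lambda^3$, (7) gives

$$|e_t|\le\sum_{s<t}K_2\Lambda^{t-s-1}g\epsilon^3\lambda^{3(s-\ell)}\sqrt N\le K_1\epsilon^3\sqrt N .$$

If $K_1\epsilon_0^2\le1$, this closes the induction. The case $t=\ell$ is the lemma. ∎

*Proof of Theorem 4.2.* Fix a rational $\epsilon>0$ with $\epsilon\le\min(\beta,\epsilon_0/2)$ and $32K_1\epsilon^2\le\gamma$. We extend the verifier of Theorem 4.1 by two further kinds of explanation:

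4. A vector $q\ge0$ with $\max_{y\in\mathcal Y}\langle q,My\rangle<\gamma\sqrt N|q|$.
5. A vector $y\in\mathcal Y$ with $|\Phi(\epsilon y)-\epsilon My|>\gamma\epsilon\sqrt N/2$.

Once the first test has failed, all quantities here are $e^{O(\ell)}\mathrm{poly}(n)$-Lipschitz. Moreover, $\mathcal Y$ lies between the centered balls of radii $(\lambda B)^{-\ell}$ and $\sqrt N$, so the ellipsoid method approximates the maximum in polynomial time (Grötschel et al., 1988). The verifier can therefore accept a rounding of any such unit $q$, or any such $y$, to $O(\ell+\log n)$ bits per coordinate, with a factor of two in slack. That is, it accepts $q$ only if the maximum is below $2\gamma\sqrt N|q|$, and it accepts $y$ only if $y\in2\mathcal Y$ and the error exceeds $\gamma\epsilon\sqrt N/4$. Lemmas A.1 and A.2 rule out both for a random network, with the stated probability.

Now let $C$ be any network with no accepted explanation. For $y\in\mathcal Y$, put $e(y)=\Phi(\epsilon y)/\epsilon-My$, so that $|e(y)|\le\gamma\sqrt N/2$. Define

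$$\Psi(y)=\big\{y'\in\mathcal Y:\ My'+e(y)\le-\tfrac\gamma2\mathbf 1\big\}.$$

For every probability vector $q$, the symmetry of $\mathcal Y$ gives

$$\min_{y'\in\mathcal Y}\big\langle q,\;My'+e(y)+\tfrac\gamma2\mathbf 1\big\rangle\le\big(-\gamma\sqrt N+\tfrac\gamma2\sqrt N+\tfrac\gamma2\sqrt n\big)|q|\le0 .$$

By the minimax theorem, $\Psi(y)$ is nonempty. It is convex, and $\Psi$ has a closed graph, so Kakutani's fixed-point theorem gives a point $y\in\Psi(y)$. At this point $\Phi(\epsilon y)\le-2\kappa\mathbf 1$, where $\kappa=\gamma\epsilon/4$.

Since $\Phi$ is $B^\ell$-Lipschitz, all outputs stay at most $-\kappa$ on the ball of radius $\kappa B^{-\ell}$ around $\epsilon y$. As before, $A$ has no resonance, and $|\epsilon y/\beta|\le\sqrt N$. For large enough $K$, Theorem 3.1 supplies a Boolean input whose first preactivation lies in this ball. Hence $P_\kappa(C)$ is false. ∎

## B Derivation of Equation 2

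This form of Gordon's inequality is standard (Thrampoulidis et al., 2015). Let $Z$ be a further independent standard Gaussian scalar. For $i=(h,z)\in E$ and $u\in U$, define

$$Y_{iu}=\langle u,\Gamma h\rangle+Z|h|,\qquad X_{iu}=|h|\langle G,u\rangle-\langle H,h\rangle .$$

Then

$$\mathbb E\,Y_{iu}Y_{i'u'}-\mathbb E\,X_{iu}X_{i'u'}=\big(|h||h'|-\langle h,h'\rangle\big)\big(1-\langle u,u'\rangle\big).$$

This is nonnegative, and it vanishes when $i=i'$. For finite centered Gaussian arrays with these two properties and any constants $\psi_{iu}$, the comparison theorem of Gordon (1985) says that $\min_i\max_u(Y_{iu}-\psi_{iu})$ stochastically dominates $\min_i\max_u(X_{iu}-\psi_{iu})$. We take $\psi_{iu}=\langle u,z\rangle$ and pass to compact index sets by continuity. If the event on the left of (2) occurs and $Z\le0$, then $\min_i\max_u(Y_{iu}-\psi_{iu})\le a$. Since $Z$ is independent of $\Gamma$ and $\Pr[Z\le0]=1/2$, inequality (2) follows.
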